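# Sampling Smooth Densities on a Randomly Rotated and Dithered Integer Lattice: The Optimal Exponent Is a Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbb R^d$ whose potential has an $L$-Lipschitz gradient. George and Kashyap sample the restriction of $f$ to $\mathbb Z^d$ from continuous samples of $f$, with a guarantee that scales as $e^{dL/8}$ samples. We determine how far the exponent $L/8$ can be lowered when the lattice is rotated uniformly at random and translated by a dither drawn from $f$. The total variation error is averaged over the position of the lattice, and the worst case is taken over all such $f$, log-concave or not. For fixed $L$ and fixed error, the optimal exponent is exactly the capacity of the mod-$\mathbb Z$ Gaussian channel with noise variance $1/L$. This is asymptotic to $e^{-4\pi^2/L}$ for small $L$. The lower bound allows any fixed budget of evaluations of the potential and its gradient. It is attained by an Independent Metropolis-Hastings algorithm with polynomially many evaluations per iteration. In the same model, as $d\to\infty$ with $L$ bounded, one continuous sample suffices for vanishing error if and only if $de^{-4\pi^2/L}\to0$. Without the random rotation, $dL^2\to0$ is necessary.

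## I. Introduction

A density $f\propto e^{-\psi}$ on $\mathbb R^d$ induces a distribution on a lattice, in which each point has probability proportional to $f$. George and Kashyap [1] reduce sampling from this distribution to calls of a sub-routine **ALG** that samples from $f$. Their algorithm, IMHR, is an Independent Metropolis-Hastings chain followed by rounding. Suppose that the lattice is $\mathbb Z^d$ and that $\nabla\psi$ is $L$-Lipschitz. They prove that the error after $n$ iterations is at most $(1-Ze^{-dL/8})^n$, where $Z$ is the sum of $f$ over the lattice. For $Z$ of order one, this guarantees a bounded number of calls only when $L=O(1/d)$. By comparison, a lattice Gaussian of variance $1/L$ can be sampled in one pass when $L$ is of order $1/\log d$, given a basis with Gram-Schmidt lengths at most one [2], [3].

We ask how many calls of **ALG** are needed when the lattice is in general position relative to $f$. We rotate the lattice uniformly at random and translate it so that it passes through a point drawn from $f$. For Gaussian $f$, this translation is the dither used for probabilistic shaping in [4]. Rotation and dither are combined for channel simulation in [5].

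Let $N^*$ be the least number of calls that achieves a fixed average error on $\mathbb Z^d$, placed in this way, for every $f$ with an $L$-Lipschitz $\nabla\psi$. Let $C(\tau)$ be the capacity of the mod-$\mathbb Z$ channel with Gaussian noise of variance $\tau$ [6]. Our main result (Corollary 1) is that, uniformly over bounded $L$ and large $d$,
$$\log N^*=\kappa+O(\kappa^{2/3}+1),\qquad \kappa=d\,C(1/L).$$
At $L=1$, for example, the exponent $1/8$ is replaced by $C(1)\approx7\times10^{-18}$, and no algorithm has a smaller one.

The problem has a sharp threshold at $L=4\pi^2/\log d$. A constant factor below this value, one call suffices (Corollary 2). A constant factor above it, $\exp(d^{\Omega(1)})$ calls are necessary. The threshold is the same for a uniform dither. Our upper bounds apply to every randomly placed lattice that is given by a basis with Gram-Schmidt lengths at most one.

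Both the rotation and a new algorithm are needed. For small $L$, the exponent is at least of order $L^2$ if the lattice is dithered but not rotated (Proposition 4). The same is true of any algorithm that merely rounds one of its samples (Appendix A).

The main step is Proposition 1. It shows that *every* density in our class, restricted to a random line, is close to a mixture of Gaussians of variance almost $1/L$. The error is $O(1/d)$ in relative Fisher information, which is small enough to be summed over $d$ coordinates. No convexity, independence or isoperimetry is assumed. Nearly quadratic behaviour of $\psi$ in random directions is familiar from the optimal scaling of Metropolis algorithms [7], [8], where it is obtained under further assumptions on the target.

We draw on several other earlier ideas. Our proposal visits coordinates in the order of Klein's algorithm [2], which Wang and Ling [9] use as an independent proposal for lattice Gaussians. Its weight is of the type used in annealed importance sampling [10], and its randomly positioned windows come from slice sampling [11]. The link between sample size and relative entropy is known for importance sampling [12] and for independence samplers [13]. Hiding mass in distant wells is a standard way to prove query lower bounds; see [14].

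Continuous samples have previously been converted to lattice samples for Gaussians [15] and for polytopes [16], and exact samplers for some special non-Gaussian families are given in [17]. The quantity $\kappa$ is the Gaussian KL flatness factor of $\mathbb Z^d$ [18]. For general smooth potentials, the bound of [1] is the best earlier one that we know.

### A. Organization of the Paper

Section II defines the model and collects standard tools. Section III presents the algorithm and its analysis. Section IV proves the lower bounds and deduces the optimal exponent and the threshold. Section V discusses the scope of the results. The appendices treat rounding algorithms and prove two auxiliary lemmas.

## II. Preliminaries

### A. Notations

Logarithms are natural, $a\wedge b$ is the minimum of $a$ and $b$, and $a_+=\max(a,0)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\mathcal F_L$ for the class of densities $f\propto e^{-\psi}$ on $\mathbb R^d$ with $\psi$ $L$-smooth. The Hessian $H$ of such a $\psi$ exists almost everywhere and has operator norm at most $L$. The $\mathcal N(0,\tau)$ density is $\gamma_\tau$. The *periodization* of a density $p$ on $\mathbb R$ is the density $\sum_{n\in\mathbb Z}p(\cdot+n)$ on $\mathbb R/\mathbb Z$.

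### B. Lattice Distributions

Let $\Lambda=\mathbf B\mathbb Z^d$, where the Gram-Schmidt lengths of $\mathbf B$ lie in $(0,1]$. Let $\mathbf O$ be a Haar-distributed orthogonal matrix, and let $\Gamma=\mathbf t+\mathbf O\Lambda$. Define
$$Z=|\det\mathbf B|\sum_{\mathbf y\in\Gamma}f(\mathbf y),\qquad P_\Gamma(\mathbf y)=\frac{|\det \mathbf B|\,f(\mathbf y)}{Z}\quad\text{for }\mathbf y\in\Gamma.$$
The sum is finite, because smoothness bounds $f(\mathbf y)$ by a constant times the integral of $f$ over a small ball centred at $\mathbf y$. We call the pair $(\mathbf O,\Gamma)$ the *position* of the lattice.

The dither $\mathbf t$ is *uniform* if it is uniform modulo $\mathbf O\Lambda$. It is *matched* if $\mathbf t\sim f$, independently of $\mathbf O$. With a matched dither, a sample from $P_\Gamma$ has marginal density exactly $f$. The matched law of the position has density $Z$ with respect to the uniform law. Hence, as in [4, Lemma 5], the matched law satisfies
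$$\Pr(Z<\epsilon)\le\epsilon. \tag{1}$$

**Definition 1.** A *sampler with $N$ calls* is a randomized algorithm that receives $\mathbf B$, $L$ and the position, but not $\mathbf t$ itself. It obtains at most $N$ independent samples of $f$ from **ALG**. It also evaluates $(\psi,\nabla\psi)$ at no more than $q$ adaptively chosen points, where $q$ is any finite number that does not depend on $f$ or the position. Its *error* on $f$ is the total variation distance between its output law and $P_\Gamma$, averaged over the position.

**Definition 2.** For $\Lambda=\mathbb Z^d$ and the matched dither, $N^*(d,L,\epsilon)$ is the least $N\ge1$ such that some sampler with $N$ calls has error at most $\epsilon$ on every $f\in\mathcal F_L$.

By (1), the result of [1] gives $\log N^*\le dL/8+O_\epsilon(1)$.

The periodization of $\gamma_\tau$ is
$$w_\tau(t)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau}\cos 2\pi jt. \tag{2}$$
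Put
$$C(\tau)=\int_0^1w_\tau\log w_\tau,\qquad \omega(\tau)=\log\frac{\max w_\tau}{\min w_\tau}.$$
The heat equation gives $-C'(\tau)=\frac12\int_0^1 (w_\tau')^2/w_\tau$. On every interval $[\tau_0,\infty)$ with $\tau_0>0$,
$$C(\tau)\asymp -C'(\tau)\asymp\omega(\tau)^2\asymp 1-\int_0^1\sqrt{w_\tau}\asymp e^{-4\pi^2\tau}. \tag{3}$$
Indeed, each quantity is continuous and positive, and by (2) it is asymptotic to a positive multiple of $e^{-4\pi^2\tau}$ as $\tau\to\infty$. For $C$ the multiple is $1$.

### C. Distance between probability distributions

We write $\|\cdot\|_{TV}$ for total variation distance, $D$ for relative entropy and $\mathsf I$ for mutual information. Pinsker's inequality is $\|p-p_0\|_{TV}^2\le D(p\|p_0)/2$. For positive, locally absolutely continuous densities in one variable, the relative Fisher information is
$$J(p\|p_0)=\int p\,\big[(\log (p/p_0))'\big]^2.$$

**Theorem 1** (logarithmic Sobolev inequalities; see [19, Ch. 5]). *On $\mathbb R$, $D(p\|\gamma_\tau)\le\frac\tau2J(p\|\gamma_\tau)$. On $\mathbb R/\mathbb Z$, for a smooth positive density $w$,*
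$$D(p\|w)\le\frac{1}{8\pi^2}\,\frac{\max w}{\min w}\,J(p\|w).$$

The first is Gross's inequality. The second is the inequality for the circle combined with the Holley-Stroock perturbation lemma. In Appendix B we deduce the following bound, whose constant does not depend on $\tau$.

**Lemma 1.** *Let $p$ be a positive, locally Lipschitz density on $\mathbb R$ with periodization $\bar p$. Then $D(\bar p\|w_\tau)\le\frac12J(p\|\gamma_\tau)$ for every $\tau>0$.*

### D. Convergence to stationarity

Our weights need not be bounded. We therefore use the common-draws coupling of independence samplers; see [20, Sec. 3].

**Lemma 2.** *Consider an Independent Metropolis-Hastings chain with proposal $Q$ and target $vQ$, where $v>0$ and $\mathbb E_Qv=1$, started from $Q$. Let $K\ge1$ and $\alpha=\mathbb E_Q[v\,1\{v>K\}]$. After $n$ steps, its total variation distance from the target is at most $2\alpha+e^{-n/(2K)}$.*

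*Proof.* We may assume $\alpha\le1/2$. Run a stationary copy of the chain with the same proposals and uniform variables. With probability at least $1-2\alpha$, both initial states have $v\le K$. The chains merge as soon as the one with the larger weight accepts. Until then, that chain stays put and keeps the larger weight. At each step it accepts with probability at least $\mathbb E_Q[1\wedge (v/K)]\ge(1-\alpha)/K\ge1/(2K)$. ∎

## III. Independent Metropolis-Hastings with a Sweep

Listing the basis vectors and their Gram-Schmidt directions in reverse order, we can write
$$\mathbf{OB}=\Theta\,\mathrm{diag}(b_1,\dots,b_d)\,\mathbf T.$$
Here $\mathbf T$ is unit lower triangular, $0<b_k\le1$, and $\Theta$ is Haar-distributed with columns $\theta_k$. We work with the density
$$\tilde f(\mathbf x)=|\det\mathbf B|\,f\Big(\sum_kb_kx_k\theta_k\Big).$$
In these coordinates, $\Gamma=\mathbf u+\mathbf T\mathbb Z^d$ for a unique $\mathbf u\in[0,1)^d$, and $P_\Gamma=\tilde f/Z$. The map $(\mathbf u,\mathbf z)\mapsto\mathbf u+\mathbf{Tz}$ is a measure-preserving bijection from $[0,1)^d\times\mathbb Z^d$ to $\mathbb R^d$.

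The proposal moves a continuous sample onto $\Gamma$ one coordinate at a time.

> **Algorithm 1.** The parameters are positive integers $N,M,R$.
>
> *Sweep.* Use **ALG** to draw $\mathbf x\sim\tilde f$. For $k=1,\dots,d$:
>
> 1. Draw $a_k$ uniformly from $(x_k-M,x_k]$ and put $I_k=[a_k,a_k+M)$.
> 2. Put $g_k(t)=\tilde f(y_1,\dots,y_{k-1},t,x_{k+1},\dots,x_d)$ and $o_k=u_k+\sum_{j<k}T_{kj}z_j$.
> 3. Compute $S_k=\sum_{t\in I_k\cap(o_k+\mathbb Z)}g_k(t)$ and $\hat G_k=\frac1R\sum_{t\in I_k\cap(x_k+R^{-1}\mathbb Z)}g_k(t)$.
> 4. Choose $y_k\in I_k\cap(o_k+\mathbb Z)$ with probability $g_k(y_k)/S_k$, and put $z_k=y_k-o_k$.
>
> Return $\mathbf y$ and $W=\prod_kS_k/\hat G_k$.
>
> *Chain.* Initialize $(\mathbf y,W)$ with one sweep. Then, $N-1$ times, run a new sweep to get $(\mathbf y',W')$ and move to it with probability $1\wedge (W'/W)$. Output $\mathbf y$.

A sweep evaluates $\psi$ at most $dM(R+1)$ times. It needs neither the gradient nor the normalization constant.

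We first check that the stationary distribution is correct at every position. Let $Q$ be the density of the record $(\mathbf x,\mathbf a,\mathbf y)$ of a sweep. We have $g_1(x_1)=\tilde f(\mathbf x)$, $g_k(y_k)=g_{k+1}(x_{k+1})$ and $g_d(y_d)=\tilde f(\mathbf y)$. Therefore
$$WQ=\tilde f(\mathbf x)\prod_k\frac{1\{x_k,y_k\in I_k\}}{M}\frac{g_k(y_k)}{\hat G_k}
=\tilde f(\mathbf y)\prod_k\frac{1\{x_k,y_k\in I_k\}}{M}\frac{g_k(x_k)}{\hat G_k}. \tag{4}$$
As a function of $x_k\in I_k$, the sum $\hat G_k$ has period $1/R$. Grouping the points of each grid gives $\int_{I_k}g_k(x_k)\hat G_k^{-1}\,dx_k=1$. Integrating the last expression in (4) over $x_1,a_1,x_2,a_2,\dots$, in this order, leaves $\tilde f(\mathbf y)$.

Thus $\mathbb E_QW=Z$. Algorithm 1 is an Independent Metropolis-Hastings chain on records, and its target $WQ/Z$ has $\mathbf y$-marginal exactly $P_\Gamma$.

### A. Smooth densities along random lines

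For the rest of this section, fix $\eta$ with $1/d\le\eta<1$, and put
$$\tau=\frac{1-\eta}{L},\qquad A=\frac{4L}{\eta}. \tag{5}$$
For $f\in\mathcal F_L$, define
$$\ell(\mathbf x)=L\wedge\frac{\|\nabla\psi(\mathbf x)\|^2}{d},\qquad s(\mathbf x)=\sqrt{\tau(1-\tau\ell(\mathbf x))}.$$
Note that $\tau\eta\le s^2\le\tau$.

The Hessian of $\psi$ may oscillate arbitrarily fast. The next lemma says that the curvature in a random direction is nevertheless predicted by $\ell$, which varies slowly. It is proved in Appendix C.

**Lemma 3.** *Let $\mathbf X\sim f\in\mathcal F_L$, and let $\theta$ be an independent uniform unit vector. Then, with all functions evaluated at $\mathbf X$,*
$$\mathbb E(\theta^T\nabla\psi)^2\le L,\qquad \mathbb E(\theta^TH\theta-\ell)^2\le\frac{4L^2}{d},\qquad \mathbb E(\theta^T\nabla\ell)^2\le\frac{4L^3}{d^2}.$$

Let $Y=\theta^T\mathbf X$, and let $\mathcal L=(\theta,\mathbf X-Y\theta)$ denote the line through $\mathbf X$ in direction $\theta$. With an independent $\xi\sim\mathcal N(0,1)$, define the *centre*
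$$m=Y-\tau\,\theta^T\nabla\psi(\mathbf X)+s(\mathbf X)\,\xi. \tag{6}$$
By Lemma 3, $\mathbb E(Y-m)^2\le\tau^2L+\tau\le2\tau$.

**Proposition 1.** *Let $f\in\mathcal F_L$, and let $p$ be the conditional density of $Y-m$ given $(\mathcal L,m)$. Then*
$$\mathbb E\,J(p\|\gamma_\tau)\le\frac{6L}{\eta d}.$$

*Proof.* Write $\phi(t)$, $\ell(t)$, $s(t)$ for the restrictions of $\psi$, $\ell$, $s$ to the line. By Bayes' rule,
$$p(t-m)\propto\frac{1}{s(t)}\,e^{-\phi(t)-\xi(t)^2/2},\qquad \xi(t)=\frac{m-t+\tau\phi'(t)}{s(t)}.$$
This density is positive and locally Lipschitz. Almost everywhere,
$$\begin{aligned}
\frac{d}{dt}\log\frac{p(t-m)}{\gamma_\tau(t-m)}
&=-\phi'+\frac{\xi}{s}(1-\tau\phi'')+(\xi^2-1)\frac{s'}{s}+\frac{t-m}{\tau}\\
&\overset{(a)}=\frac{\xi}{s}\Big(1-\tau\phi''-\frac{s^2}{\tau}\Big)+(\xi^2-1)\frac{s'}{s}\\
&\overset{(b)}=\frac{\tau\xi}{s}(\ell-\phi'')+(\xi^2-1)\frac{s'}{s},
\end{aligned}$$
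where $(a)$ uses $t-m=\tau\phi'-s\xi$, and $(b)$ is the definition of $s$.

The quantity $\mathbb EJ(p\|\gamma_\tau)$ is the mean square of this expression at $t=Y$. There, $\xi(Y)$ is the variable $\xi$ of (6), which is independent of $(\mathbf X,\theta)$. The cross term vanishes because $\mathbb E\,\xi(\xi^2-1)=0$. Also $\mathbb E(\xi^2-1)^2=2$ and $|s'/s|\le\tau|\ell'|/(2\eta)$. By Lemma 3,
$$\mathbb EJ(p\|\gamma_\tau)\le\frac\tau\eta\cdot\frac{4L^2}{d}+\frac{\tau^2}{2\eta^2}\cdot\frac{4L^3}{d^2}\le\frac{6L}{\eta d},$$
since $\tau L\le1$ and $\eta d\ge1$. ∎

A long window changes this conclusion very little.

**Lemma 4.** *Let $M\ge3dL^{-3/2}$. Given $(\mathbf X,\theta,\xi)$, draw $a$ uniformly from $(Y-M,Y]$. Let $\tilde\rho$ be the conditional density of $(Y-m)\bmod1$ given $(\mathcal L,m,a)$. Then $\mathbb E\,D(\tilde\rho\|w_\tau)\le A/d$.*

*Proof.* The chain rule and data processing, followed by Lemma 1 and Proposition 1, give
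$$\mathbb ED(\tilde\rho\|w_\tau)\le\mathbb ED(\bar p\|w_\tau)+\mathsf I(Y;a\mid\mathcal L,m)\le\frac{3L}{\eta d}+\mathsf I(Y;a\mid\mathcal L,m).$$
The mutual information is at most the mean relative entropy of the uniform law on $(Y-M,Y]$ with respect to any density that depends only on $m$. Take the density
$$a\mapsto\frac{\exp\big(-\mathrm{dist}(a,[m-M,m])/\sqrt\tau\big)}{M+2\sqrt\tau}.$$
Given $Y$ and $m$, the mean of the distance in this formula is at most $(Y-m)^2/(2M)$. Hence
$$\mathsf I(Y;a\mid\mathcal L,m)\le\log\Big(1+\frac{2\sqrt\tau}{M}\Big)+\frac{\mathbb E(Y-m)^2}{2M\sqrt\tau}\le\frac{3\sqrt\tau}{M}\le\frac Ld.$$
The sum of the two bounds is at most $4L/(\eta d)$. ∎

### B. Convergence analysis of Algorithm 1

Let $\mathbb Q$ be the joint law of a uniformly dithered position and the record of one sweep. Put $G_k=\int_{I_k}g_k$, and define the ideal weight $W^\circ=\prod_kS_k/G_k$. Identity (4) and the integration after it remain valid with $W^\circ,G_k$ in place of $W,\hat G_k$. Hence both
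$$\mathbb P=W\,\mathbb Q\qquad\text{and}\qquad\mathbb P^\circ=W^\circ\,\mathbb Q$$
are probability measures. Under each of them, the position has the matched law, and $\mathbf y\sim P_\Gamma$ given the position. We write $\mathbb E^\circ$ for expectation under $\mathbb P^\circ$.

**Proposition 2.** *Let $f\in\mathcal F_L$ and $M\ge3dL^{-3/2}$. With $\tau,A$ as in (5),*
$$\mathbb E^\circ\log W^\circ\le dC(\tau)+A+\omega(\tau)\sqrt{dA}, \tag{7}$$
$$\mathbb E^\circ\big(\log W^\circ-dC(\tau)\big)_+\le1+A+\omega(\tau)\sqrt{d(1+A)}, \tag{8}$$
$$\|\mathbb P-\mathbb P^\circ\|_{TV}\le\mathbb E^\circ\Big|\log\frac{W}{W^\circ}\Big|\le\frac{d(\sqrt L+LM)}{R}. \tag{9}$$

*Proof.* We identify $\mathbb P^\circ$ with the law of a stationary chain, and then compare each factor of $W^\circ$ with $w_\tau$.

*The law $\mathbb P^\circ$:* Change variables from $(\mathbf u,\mathbf z)$ to $\mathbf y\in\mathbb R^d$ in the middle expression of (4). This shows that, given $\Theta$, the law $\mathbb P^\circ$ is generated as follows. Draw $\mathbf x\sim\tilde f$. For each $k$ in turn, draw $a_k$ as in the algorithm, and then draw $y_k$ from the *continuous* density $g_k1_{I_k}/G_k$. If $\rho_k$ is the periodization of this density, then
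$$W^\circ=\prod_k\rho_k(y_k).$$

Step $k$ is a Gibbs update of the $k$th coordinate under the joint law of the current point and $a_k$. It preserves that joint law. So the point $\mathbf X_k$ reached after step $k$, written in the original coordinates, has law $f$ and is independent of $\Theta$. Given $(\mathbf X_k,\Theta)$, the variable $a_k$ is uniform on $(y_k-M,y_k]$.

Since $b_k\le1$, the density of $\mathbf X_k/b_k$ lies in $\mathcal F_L$. Moreover, $\theta_k^T\mathbf X_k/b_k=y_k$. Attach a centre $m_k$ to the pair $(\mathbf X_k/b_k,\theta_k)$ by (6), with fresh noise for each $k$. Let
$$\mathcal H_k=\sigma(\Theta,\mathbf x,a_1,\dots,a_k,m_1,\dots,m_k,y_1,\dots,y_{k-1}).$$
Given $\mathcal H_k$, the density of $y_k$ is proportional to $g_k1_{I_k}$ times the likelihood of $m_k$. It therefore depends only on the line, $m_k$ and $a_k$. Let $\tilde\rho_k$ be the conditional density of $(y_k-m_k)\bmod1$ given $\mathcal H_k$. By Lemma 4, $\Delta_k=D(\tilde\rho_k\|w_\tau)$ satisfies $\mathbb E^\circ\Delta_k\le A/d$.

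*The ideal weight:* Write $\log W^\circ=\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\sum_k\log\frac{\rho_k(y_k)}{\tilde\rho_k(y_k-m_k)},\qquad
\Sigma_2=\sum_k\log\frac{\tilde\rho_k(y_k-m_k)}{w_\tau(y_k-m_k)},\qquad
\Sigma_3=\sum_k\log w_\tau(y_k-m_k).$$
Terms with index less than $k$ are $\mathcal H_k$-measurable. The $k$th ratio in $\Sigma_1$ has conditional mean one given $\mathcal H_k$, and so does the reciprocal of the $k$th ratio in $\Sigma_2$. Hence $\mathbb E^\circ e^{\Sigma_1}=\mathbb E^\circ e^{-\Sigma_2}=1$. Also $\mathbb E^\circ\Sigma_2=\sum_k\mathbb E^\circ\Delta_k\le A$. Jensen's inequality and $x_+\le e^{x-1}$ now give
$$\mathbb E^\circ\Sigma_1\le0,\qquad \mathbb E^\circ(\Sigma_1)_+\le e^{-1},\qquad \mathbb E^\circ(\Sigma_2)_+\le A+e^{-1}.$$

The $k$th term of $\Sigma_3$ lies in an interval of length $\omega=\omega(\tau)$, so its conditional variance is at most $\omega^2/4$. By Pinsker's inequality, its conditional mean is within $\omega\sqrt{\Delta_k/2}$ of $C(\tau)$. Separating the martingale part of $\Sigma_3$, we obtain
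$$\mathbb E^\circ\Sigma_3\le dC(\tau)+\omega\sqrt{dA/2},$$
$$\mathbb E^\circ|\Sigma_3-dC(\tau)|\le\omega\sqrt d\,\big(\tfrac12+\sqrt{A/2}\big)\le\omega\sqrt{d(1+A)}.$$
Adding the bounds for the three sums proves (7) and (8).

*The computed weight:* On $I_k$ we have $|(\log g_k)'|\le|(\log g_k)'(y_k)|+LM$, and the first term has mean at most $\sqrt L$ by Lemma 3. Cut $I_k$ into half-open intervals of length $1/R$. Each contains exactly one of the points used in $\hat G_k$, so $|\log(\hat G_k/G_k)|\le\sup_{I_k}|(\log g_k)'|/R$. Summing over $k$ gives the second inequality in (9). The first follows from $\|\mathbb P-\mathbb P^\circ\|_{TV}=\mathbb E^\circ(1-W/W^\circ)_+$. ∎

**Proposition 3.** *Let $f\in\mathcal F_L$, and let the lattice be randomly rotated, with Gram-Schmidt lengths at most one. Let $\tau,A$ be as in (5), and let $M\ge3dL^{-3/2}$.*

*(i) With either dither and $N=1$, the error of Algorithm 1 is at most*
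$$\sqrt{2\big(dC(\tau)+A+\omega(\tau)\sqrt{dA}\big)}.$$

*(ii) Let $0<\epsilon<1$ and $R\ge d(\sqrt L+LM)/\epsilon$. With the matched dither, the error is at most $7\epsilon$ whenever $N\ge1+2K\log(1/\epsilon)$, where*
$$K=\frac1\epsilon\exp\Big(dC(\tau)+\frac{2+A+\omega(\tau)\sqrt{d(1+A)}}{\epsilon}\Big).$$

*Proof.* (i) Let $\delta=\|\mathbb P^\circ-\mathbb Q\|_{TV}$. The uniform and matched laws of the position are marginals of these two measures, so they differ by at most $\delta$. Given the position, $\mathbf y$ has the output law under $\mathbb Q$ and the law $P_\Gamma$ under $\mathbb P^\circ$. By the triangle inequality, the error under either dither is at most $2\delta$. Now apply Pinsker's inequality and (7), noting that $D(\mathbb P^\circ\|\mathbb Q)=\mathbb E^\circ\log W^\circ$.

(ii) Apply Lemma 2 at each position, with $v=W/Z$. The average of $\alpha$ under the matched law is
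$$\mathbb P(W>KZ)\le\mathbb P(Z<\epsilon)+\|\mathbb P-\mathbb P^\circ\|_{TV}+\mathbb P^\circ(W>\epsilon K).$$
The first term is at most $\epsilon$ by (1), and the second by (9). The third is at most $\epsilon$ by (8), (9) and Markov's inequality for $(\log W-dC(\tau))_+$. So the error is at most $6\epsilon+e^{-(N-1)/(2K)}\le7\epsilon$. ∎

### C. Effect of non-ideality of ALG

Suppose that **ALG** returns independent samples from a law within total variation distance $\delta$ of $f$. By coupling the calls, the error increases by at most $N\delta$. In the setting of Proposition 3(i), the error of the continuous sampler is therefore passed on without amplification.

## IV. Lower Bounds

We use densities that consist of many identical wells, placed so far apart that only **ALG** can locate them. The wells have equal mass under $f$ but unequal mass under $P_\Gamma$. For a density $w$ on $[0,1)$, write $w^{\otimes d}(\mathbf u)=\prod_kw(u_k)$.

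**Proposition 4.** *Let $\Lambda=\mathbb Z^d$, with either dither.*

*(i) With the random rotation, the supremum over $f\in\mathcal F_L$ of the error of any sampler with $N$ calls is at least*
$$\int_{[0,1)^d}\big(w_{1/L}^{\otimes d}-N\big)_+. \tag{10}$$

*(ii) If instead $\mathbf O=\mathbf I$, the same bound holds with $w_{1/L}$ replaced by the density $w^*(t)\propto\exp\big(\frac{L}{8\pi^2}\cos2\pi t\big)$.*

*Proof.* (i) Fix the sampler, its evaluation budget $q$, and an integer $n$. All $o(1)$ terms refer to $r\to\infty$ with the other parameters fixed, and they are uniform in the position.

*The densities:* Define
$$h(\mathbf x)=\begin{cases}\frac L2\|\mathbf x\|^2-Lr^2,&\|\mathbf x\|\le r,\\[2pt] -\frac L2(2r-\|\mathbf x\|)_+^2,&\|\mathbf x\|>r,\end{cases}
\qquad \psi_0(\mathbf x)=\frac L2\big(\|\mathbf x\|-r^2-2r\big)_+^2.$$
Both functions are continuously differentiable, with radial and tangential second derivatives in $[-L,L]$. Draw $\mathbf c_1,\dots,\mathbf c_n$ independently and uniformly from the ball of radius $r^2$ about the origin, and put
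$$\psi=\psi_0+\sum_ih(\cdot-\mathbf c_i).$$
Call the balls of radii $2r$ and $r$ about $\mathbf c_i$ the $i$th *well* and its *core*. The wells are disjoint with probability $1-o(1)$. We restrict all expectations involving $f$ to this event, on which $f\propto e^{-\psi}$ belongs to $\mathcal F_L$.

On the $i$th core, $e^{-\psi(\mathbf x)}=e^{Lr^2}e^{-L\|\mathbf x-\mathbf c_i\|^2/2}$. Outside the cores, $e^{-\psi}\le e^{Lr^2/2}e^{-\psi_0}$. Both the integral of $e^{-\psi_0}$ and its sum over $\Gamma$ are $O(r^{2d})$. Therefore, with $f_0$ the $\mathcal N(0,\mathbf I/L)$ density,
$$f=\frac1n\sum_if_0(\cdot-\mathbf c_i)+o(1)\quad\text{in both }L^1(\mathbb R^d)\text{ and }\ell^1(\Gamma). \tag{11}$$

*The target:* Fix the position, and let $V_i=\sum_{\mathbf y\in\Gamma}f_0(\mathbf y-\mathbf c_i)$. These variables are independent and uniformly bounded. Modulo $\mathbf O\mathbb Z^d$, the law of $\mathbf c_i$ tends to the uniform law in total variation. Hence the law of $V_i$ tends in total variation to that of $V=w_{1/L}^{\otimes d}(\mathbf U)$, where $\mathbf U$ is uniform on $[0,1)^d$. By (11), $Z=\frac1n\sum_iV_i+o(1)$. Since $\mathbb EV=1$,
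$$\mathbb E|Z-1|\le\delta_n+o(1),\qquad\delta_n=\sqrt{\mathrm{Var}(V)/n}. \tag{12}$$
Let $E$ be the union of the cores with $V_i>N$. By (11),
$$ZP_\Gamma(E)=\frac1n\sum_iV_i1\{V_i>N\}+o(1).$$
Together with (12), this gives
$$\mathbb E\,P_\Gamma(E)\ge\mathbb E[V1\{V>N\}]-\delta_n-o(1). \tag{13}$$

*The sampler:* By (11), at a cost of $o(1)$ we may suppose that each call chooses a uniform index $i$ and returns $\mathbf c_i$ plus noise with density $f_0$. Draw all $N$ indices in advance. Condition on these indices, their centres, the noises and the sampler's own randomness.

Consider the run in which evaluations are answered by $\psi_0$ plus the sampled wells only. Its query points and its output are independent of the remaining centres. The probability that an unsampled well contains one of these points is at most $n(q+1)(2/r)^d=o(1)$. When this does not happen, the run coincides with the true run, and its output can lie in $E$ only if a sampled index has $V_i>N$. Thus
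$$\Pr(\text{output}\in E)\le N\Pr(V>N)+o(1). \tag{14}$$

Subtract (14) from (13), and average over uniformly dithered positions. The error, averaged over the centres, is at least $\mathbb E(V-N)_+-\delta_n-o(1)$. The matched law has density $Z$, so by (12) passing to it loses at most another $\delta_n+o(1)$. Some choice of centres with disjoint wells attains at least the average. Let $r\to\infty$ and then $n\to\infty$.

(ii) Fix $0<\lambda\le L/4$, and let $h_\lambda$ be $h$ with $\lambda$ in place of $L$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replace $h$ by
$$h_\lambda(\mathbf x)-\chi\Big(\frac{\|\mathbf x\|}{r}\Big)\frac{L}{8\pi^2}\sum_k\cos2\pi x_k.$$
Its Hessian has norm at most $L/4+L/2+O(1/r)$, which is at most $L$ for large $r$. The added term is bounded, so (11) holds with $f_0(\mathbf x)\propto\prod_k\gamma_{1/\lambda}(x_k)w^*(x_k)$. Since $\mathbf O=\mathbf I$, the rest of the proof applies with $w_{1/L}$ replaced by the density proportional to $w_{1/\lambda}w^*$. That density tends uniformly to $w^*$ as $\lambda\to0$. ∎

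**Corollary 1** (optimal exponent). *Fix $L_0>0$ and $0<\epsilon<1$. There are constants $c,d_0$ such that, for all $d\ge d_0$ and $0<L\le L_0$, with $\kappa=dC(1/L)$,*
$$\kappa-c(\kappa^{1/2}+1)\le\log N^*(d,L,\epsilon)\le\kappa+c(\kappa^{2/3}+1).$$
*Algorithm 1 attains the upper bound with polynomially many (in $d$) evaluations per call. In particular, $d^{-1}\log N^*(d,L,\epsilon)\to C(1/L)$ for every fixed $L>0$.*

*Proof.* For the lower bound, let $U_1,\dots,U_d$ be independent with density $w_{1/L}$. Put $t=\kappa-\lambda\,\omega(1/L)\sqrt d$, where $\lambda>0$ satisfies $e^{-2\lambda^2}=(1-\epsilon)/2$. Restrict the integral (10) to the set $\{w_{1/L}^{\otimes d}\ge e^t\}$, which has volume at most $e^{-t}$. By Hoeffding's inequality,
$$\epsilon\ge\Pr\Big(\sum_k\log w_{1/L}(U_k)\ge t\Big)-N^*e^{-t}\ge\frac{1+\epsilon}{2}-N^*e^{-t}.$$
So $N^*\ge\frac{1-\epsilon}{2}e^t$. By (3), $\omega(1/L)\sqrt d=O(\sqrt\kappa)$.

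For the upper bound we may assume $\kappa\ge1$. Otherwise increase $L$ until $\kappa=1$; this enlarges $\mathcal F_L$ and keeps $L\le L_0$ for large $d$. By (3), we then have $1/L=O(\log d)$ and $\kappa=O(d)$.

Put $\beta=\kappa^{-1/3}/(2L_0)$ and $\eta=L\beta$. For large $d$ we have $1/d\le\eta\le1/2$. In (5), $\tau=1/L-\beta\ge1/(2L_0)$ and $A=8L_0\kappa^{1/3}$. Since $\beta$ is bounded, (3) gives
$$dC(\tau)=\kappa+O(\beta\kappa)=\kappa+O(\kappa^{2/3}),\qquad d\,\omega(\tau)^2=O(\kappa).$$
Apply Proposition 3(ii) with $\epsilon/7$ in place of $\epsilon$ and the smallest admissible $M$ and $R$. ∎

**Corollary 2** (one call). *Let $d\to\infty$ with $L=L_d$ bounded. Let $\mathbb Z^d$ be randomly rotated, with either dither. There exist samplers with one call whose error tends to zero uniformly over $\mathcal F_L$ if and only if $de^{-4\pi^2/L}\to0$.*

*Proof.* Suppose that $\lambda=4\pi^2/L-\log d$ tends to infinity. Take $\eta=\lambda/(2\lambda+2\log d)$, which eventually lies in $[1/d,1/2]$. Then $4\pi^2\tau=\log d+\lambda/2$ and $A=32\pi^2/\lambda$. By (3), both $dC(\tau)$ and $d\,\omega(\tau)^2$ are $O(e^{-\lambda/2})$. So the bound in Proposition 3(i) tends to zero.

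Conversely, for $N=1$ the integral (10) is the total variation distance between $w_{1/L}^{\otimes d}$ and the uniform density. This is at least $1-\big(\int_0^1\sqrt{w_{1/L}}\big)^d$. By (3), it tends to zero only if $de^{-4\pi^2/L}\to0$. ∎

The same two lower-bound arguments apply to $w^*$. As $L\to0$, both $\int w^*\log w^*$ and $1-\int\sqrt{w^*}$ are of order $L^2$. Without the rotation, the exponent is therefore at least of order $L^2$ for small $L$, and one call can give vanishing error only if $dL^2\to0$.

## V. Discussion

For a randomly rotated copy of $\mathbb Z^d$ with a matched dither, the exponent $L/8$ of [1] can be lowered to $C(1/L)$ and no further. The hardest densities, to leading order, are in effect mixtures of distant Gaussians.

The analysis also gives a statement about flatness. By data processing, (7) bounds the relative entropy between $\mathbf X\bmod\mathbf O\mathbb Z^d$ and the uniform law, averaged over $\mathbf O$. With the choice of $\eta$ in Corollary 1, the bound is $\kappa+O(\kappa^{2/3}+1)$. The Gaussian of variance $1/L$ has the value $\kappa$. So, for bounded $L$ and $\kappa\to\infty$, the Gaussian asymptotically maximizes this averaged flatness factor over $\mathcal F_L$.

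Our guarantees differ in kind from those of [1]. That paper proves uniform ergodicity at every position of the lattice. We bound the average error of a chain started from its proposal, and we have not optimized the dependence on $\epsilon$. A sweep is also sequential and much more expensive than an iteration of IMHR. Finally, Proposition 4 uses multimodal densities, so it gives no lower bound for the log-concave subclass.

We leave open the exact exponent for a uniform dither, the threshold for a rotated lattice with no dither, and the exact exponent for lattices other than $\mathbb Z^d$.

## Appendix A: Rounding Does Not Attain the Optimal Exponent

Take $f=\gamma^{\otimes d}$ with $\gamma=\gamma_{1/L}$, and let $\mathbb Z^d$ be randomly rotated with a matched dither. Consider a sampler whose output is always the point of $\Gamma$ nearest to one of its $N$ samples. IMHR, started from a sample of **ALG**, is of this kind.

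Work in the coordinates of the lattice and average over the position. The target then has density $\gamma^{\otimes d}$. Each rounded sample has density $\nu^{\otimes d}$, where
$$\nu=\bar\gamma\,w_{1/L},\qquad\bar\gamma=\gamma*1_{[-1/2,1/2]}.$$
By the union bound, the output has density at most $N\nu^{\otimes d}$. So the error is at least $\int(\gamma^{\otimes d}-N\nu^{\otimes d})_+$. For fixed $L$, the law of large numbers shows that this tends to one if $\limsup d^{-1}\log N<D(\gamma\|\nu)$.

Now $D(\gamma\|\nu)=D(\gamma\|\bar\gamma)-C(1/L)$. For fixed $z$, as $L\to0$,
$$F(z):=\frac{\bar\gamma}{\gamma}\Big(\frac{z}{\sqrt L}\Big)=\int_{-1/2}^{1/2}e^{-Lt^2/2}\cosh(\sqrt L\,zt)\,dt=1+\frac{L(z^2-1)}{24}+O(L^2).$$
For $\xi\sim\mathcal N(0,1)$, we have $D(\gamma\|\bar\gamma)=\mathbb E[F(\xi)-1-\log F(\xi)]$, with a nonnegative integrand. Fatou's lemma and (3) give
$$\liminf_{L\to0}\frac{D(\gamma\|\nu)}{L^2}\ge\frac{\mathbb E(\xi^2-1)^2}{2\cdot24^2}=\frac1{576}.$$
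Thus the exponent of such a sampler is at least $(1-o(1))L^2/576$ as $L\to0$, even for a Gaussian.

## Appendix B: Proof of Lemma 1

We may assume that $J=J(p\|\gamma_\tau)$ is finite. By Theorem 1, $D(p\|\gamma_\tau)\le\tau J/2$. For $\tau\le1$, the claim follows by data processing.

Let $\tau>1$. Since $D(p\|\gamma_\tau)$ is finite, $p$ has a finite first moment. Together with $J<\infty$, this gives $p'\in L^1$, so $\bar p$ may be differentiated term by term. Let $p^u$ and $\gamma^u$ be the laws on $u+\mathbb Z$ proportional to $p$ and $\gamma_\tau$. Let $\mu(u)$ be the mean of $p^u$ minus the mean of $\gamma^u$. Almost everywhere,
$$\Big(\log\frac{\bar p}{w_\tau}\Big)'(u)=\mathbb E_{p^u}\Big[\Big(\log\frac p{\gamma_\tau}\Big)'\Big]-\frac{\mu(u)}{\tau}. \tag{15}$$

The logarithmic moment generating function of $\gamma^u$ is
$$\lambda\mapsto\frac{\tau\lambda^2}{2}+\log\frac{w_\tau(u-\tau\lambda)}{w_\tau(u)}.$$
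For $\tau>1$, (2) gives $\frac12\le w_\tau\le\frac32$ and $\tau|w_\tau''|\le\frac12$. Hence this function has second derivative at most $2\tau$. The variational formula for relative entropy then yields $\lambda\mu(u)\le D(p^u\|\gamma^u)+\tau\lambda^2$ for all $\lambda$. Optimizing over $\lambda$ gives $\mu(u)^2\le4\tau D(p^u\|\gamma^u)$. By the chain rule,
$$\int_0^1\mu^2\,\bar p\le4\tau D(p\|\gamma_\tau)\le2\tau^2J.$$
From (15) and Jensen's inequality, $J(\bar p\|w_\tau)\le2J+4J=6J$. Finally, Theorem 1 gives
$$D(\bar p\|w_\tau)\le\frac{3}{8\pi^2}\cdot6J\le\frac J2.$$
∎

## Appendix C: Proof of Lemma 3

By smoothness, for every $\mathbf v\in\mathbb R^d$,
$$1=\int f(\mathbf x+\mathbf v)\,d\mathbf x\ge\mathbb E\exp\big(-\mathbf v^T\nabla\psi-L\|\mathbf v\|^2/2\big).$$
So $\nabla\psi(\mathbf X)$ has finite moments of all orders. Integration by parts with a cutoff therefore gives
$$\mathbb E\,\mathrm{div}\,\mathbf V=\mathbb E\,\mathbf V^T\nabla\psi \tag{16}$$
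for every locally Lipschitz field $\mathbf V$ such that $\|\mathbf V\|$ and $|\mathrm{div}\,\mathbf V|$ are bounded by a polynomial in $\|\nabla\psi\|$. Taking $\mathbf V=\nabla\psi$ yields $\mathbb E\|\nabla\psi\|^2=\mathbb E\,\mathrm{tr}H\le dL$. Averaging over $\theta$ proves the first claim.

Next put $\Xi=\|\nabla\psi\|^2-\mathrm{tr}H$. Suppose first that $\psi$ is infinitely differentiable with bounded third derivatives. Applying (16) to $\Xi\nabla\psi$ and to $H\nabla\psi$ gives
$$\mathbb E\,\Xi^2=\mathbb E\big[2\nabla\psi^TH\nabla\psi-\nabla\psi^T\nabla\mathrm{tr}H\big],\qquad
\mathbb E\,\nabla\psi^T\nabla\mathrm{tr}H=\mathbb E\big[\nabla\psi^TH\nabla\psi-\|H\|_F^2\big].$$
Together these give the integrated Bochner identity (see [19]) and the bound
$$\mathbb E\,\Xi^2=\mathbb E\|H\|_F^2+\mathbb E\,\nabla\psi^TH\nabla\psi\le2dL^2. \tag{17}$$
For general $\psi$, convolve with a symmetric, compactly supported mollifier. The mollified potentials are $L$-smooth and have bounded third derivatives. They converge uniformly to $\psi$, and their first two derivatives converge almost everywhere. By Fatou's lemma, the bound $\mathbb E\,\Xi^2\le2dL^2$ persists.

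Since $\mathrm{tr}H/d\le L$, we have $|\ell-\mathrm{tr}H/d|\le|\Xi|/d$. Given $\mathbf X$, the variable $\theta^TH\theta$ has mean $\mathrm{tr}H/d$ and second moment
$$\frac{(\mathrm{tr}H)^2+2\|H\|_F^2}{d(d+2)}.$$
Its conditional variance is thus at most $2L^2/d$. By (17),
$$\mathbb E(\theta^TH\theta-\ell)^2\le\frac{2L^2}{d}+\frac{\mathbb E\,\Xi^2}{d^2}\le\frac{4L^2}{d},$$
which is the second claim.

Finally, almost everywhere, $\nabla\ell$ equals $2H\nabla\psi/d$ where $\|\nabla\psi\|^2<dL$ and is zero elsewhere. Hence $\|\nabla\ell\|^2\le4L^3/d$. Averaging over $\theta$ proves the third claim. ∎
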